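\documentclass[aps,prx,notitlepage,nofootinbib,onecolumn]{revtex4-2}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{braket}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem*{theorem}{Theorem}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\s}{\mathbf{s}}

\begin{document}

\title{Elementary derivation of the average entanglement entropy for unequal bipartitions\\
in SU(2) sectors with extensive spin and zero magnetization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider Haar-random pure states of $V$ spins $\tfrac12$ with total spin $J=jV/2$ and magnetization $J_z=0$. For spin density $0<j<1$ and subsystem fraction $0<f<\tfrac12$, Chakraborty, Hackl and Kieburg determined the average entanglement entropy up to constant order in $V$. We give a short, self-contained proof of their formula, with a remainder $O(V^{-1/2})$ that is uniform when $f$ and $j$ stay away from the endpoints. A second-moment bound replaces the random state by its average. The entropy of the averaged reduced state consists of two binomial averages and the classical mutual information between the spin and the magnetization of the subsystem. We show that this mutual information tends to zero by removing the other spins one at a time in a suitable order. The proof needs no higher moments, no diagrams and no asymptotics of Clebsch--Gordan coefficients.
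\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A pure state drawn uniformly from a large Hilbert space is almost maximally entangled~\cite{Page}. Its average entanglement entropy, the Page curve, is the usual reference value for highly excited eigenstates of chaotic Hamiltonians~\cite{Review}. If the Hamiltonian has a symmetry, the random state should be drawn from one symmetry sector. A $\mathrm U(1)$ sector is a direct sum of tensor products, which makes an exact formula possible~\cite{BianchiDona}. An $\mathrm{SU}(2)$ sector with $J>0$ generally lacks this structure, because one spin $J_A$ of the subsystem couples to many spins $J_B$ of its complement.

Patil, Hackl, Fagan and Rigol~\cite{Patil} solved the singlet case and treated extensive $J$ with approximations supported by numerics. Bianchi, Don\`a and Kumar~\cite{BDK} computed a different entropy, the $G$-local one, which refers to rotation-invariant observables only; see~\cite{BDM} for general local spins. Chakraborty, Hackl and Kieburg~\cite{CHK} then obtained the ordinary entanglement entropy at $J_z=0$ up to constant order, for spin density $0<j<1$ and subsystem fraction $0<f<\frac12$. More recently, Jindal and Hosur~\cite{JH} derived the coefficient of the logarithmic term for general compact groups from replicas and semiclassical coupling coefficients.

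The derivation in~\cite{CHK} is the only one of the constant term that we know. It lifts the problem to a coupled Wishart ensemble, expands all integer moments in planar trees, identifies the dominant trees through a family of saddle-point problems, and passes from the moments to the entropy. The resulting sum is evaluated with the harmonic-oscillator asymptotics of Clebsch--Gordan (CG) coefficients and Mehler's formula.

Here we prove the same formula, in the same range of parameters, without these tools. Let $\Omega_A$ be the ensemble average of the reduced density matrix. By canonical typicality~\cite{PSW,GLTZ}, which needs only a second moment, the average entropy is exponentially close to the entropy of $\Omega_A$. The latter has the exact form
\begin{equation}\label{eq:plan}
 S(\Omega_A)=T+H(m)-I(J_A;m).
\end{equation}
The term $T$ is the average logarithm of a ratio of multiplicities, and $H(m)$ is the Shannon entropy of the subsystem magnetization $m$, whose distribution is exactly hypergeometric. Both follow from Stirling's formula. The remaining effect of the CG coefficients is contained in the mutual information $I(J_A;m)$, and it is enough to bound it.

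The bound rests on one observation. Conditioning on $m$ is equivalent to conditioning on any single configuration of the complement with the right magnetization. We may therefore choose a configuration that alternates between up and down for as long as possible. When its spins are removed one at a time, the magnetization of the remaining system stays near zero until the last $2|m|$ steps, and the conditioning hardly affects the total spin.

Section~\ref{sec:review} fixes the notation and lists the standard facts that we use. Section~\ref{sec:results} derives~\eqref{eq:plan}, justifies the use of $\Omega_A$ and evaluates the three terms. Section~\ref{sec:final} states the resulting theorem and compares the proof with earlier work, and section~\ref{sec:discussion} discusses its limits.

\section{Review of the model}\label{sec:review}

\subsection{Symmetry sectors and the averaged state}

We take an even number $V$ of spins $\frac12$ and an integer total spin $J=jV/2$. Subsystem $A$ consists of the first $V_A=fV$ sites and subsystem $B$ of the other $V_B=V-V_A$. Throughout, $(f,j)$ lies in a fixed compact set $K\subset(0,\frac12)\times(0,1)$ and $V$ is sufficiently large. Implied constants depend only on $K$. So does $c>0$, whose value may change from line to line.

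For the first $k$ sites, let $\Omega^k_{L,\mu}$ be the maximally mixed state on the subspace with total spin $L$ and magnetization $\mu$. The dimension of this subspace is the multiplicity $n^k_L$ of spin $L$. Let $P$ be the projector onto the sector $(J,J_z=0)$ of the full system, and put
\begin{equation}
 d=n^V_J,\qquad \Omega=\Omega^V_{J,0}=P/d,\qquad \Omega_A=\Tr_B\Omega .
\end{equation}
Each of these states commutes with all permutations of its sites.

We draw a unit vector $\ket\psi$ uniformly from the range of $P$ and write $\langle\,\cdot\,\rangle$ for the average over $\ket\psi$. The quantity of interest is $\langle S_A\rangle$, where
\begin{equation}
 S_A=S(\rho_A),\qquad \rho_A=\Tr_B\ket\psi\!\bra\psi,\qquad S(\rho)=-\Tr\rho\log\rho .
\end{equation}
Note that $\langle\rho_A\rangle=\Omega_A$. Classical expectations are denoted by $\E$.

\subsection{Dimensions and their asymptotics}

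The number of up/down configurations of $k$ spins with magnetization $x$ is $b_k(x)=\binom{k}{k/2+x}$. It is zero unless $k/2+x\in\{0,\dots,k\}$. Counting highest-weight vectors gives the familiar formula
\begin{equation}\label{eq:mult}
 n^k_L=b_k(L)-b_k(L+1)=r_k(L)\,b_k(L),\qquad r_k(L)=\frac{2L+1}{k/2+L+1}.
\end{equation}
We have $r_k(L)\le1$ for $0\le L\le k/2$, and $r_V(J)\ge j$. With
\begin{equation}\label{eq:beta}
 \beta(y)=-\frac{1+y}{2}\log\frac{1+y}{2}-\frac{1-y}{2}\log\frac{1-y}{2},
\end{equation}
the nonzero binomial coefficients satisfy~\cite{CT}
\begin{equation}\label{eq:types}
 (k+1)^{-1}\,\e^{k\beta(2x/k)}\le b_k(x)\le \e^{k\beta(2x/k)} .
\end{equation}
More precisely, uniformly for $y$ in a compact subset of $(-1,1)$ and for all $t$ with $b_k(ky/2+t)\ne0$,
\begin{equation}\label{eq:stirling}
 \log b_k\Bigl(\frac{ky}2+t\Bigr)=k\beta(y)-\frac12\log\frac{\pi k(1-y^2)}{2}+t\log\frac{1-y}{1+y}-\frac{2t^2}{k(1-y^2)}+O\Bigl(\frac{1+|t|}{k}+\frac{|t|^3}{k^2}\Bigr).
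\end{equation}
For $|t|\le(1-|y|)k/4$ this is Stirling's formula followed by a Taylor expansion in $t$. For larger $|t|$ it holds trivially, since every term is $O(k)$ and $|t|^3/k^2$ is of order $k$.

In a uniformly random configuration of $V$ spins with magnetization $M$, the magnetization of the first $k$ sites has the hypergeometric distribution
\begin{equation}\label{eq:hyper}
 h_{k,M}(x)=\frac{b_k(x)\,b_{V-k}(M-x)}{b_V(M)},\qquad
 \text{with mean }\frac{kM}{V}\text{ and variance }\frac{k(V-k)}{4(V-1)}\Bigl(1-\frac{4M^2}{V^2}\Bigr).
\end{equation}
By Hoeffding's inequality for sampling without replacement~\cite{Hoeffding}, a deviation of at least $u$ from the mean has probability at most $2\e^{-2u^2/V}$. In particular, the absolute central moment of any fixed order $l$ is $O(V^{l/2})$.

\subsection{Entropy inequalities}

For two states in dimension $N$ at distance $\tau=\frac12\|\rho-\sigma\|_1$, the Fannes--Audenaert inequality~\cite{Audenaert} gives
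\begin{equation}\label{eq:fannes}
 |S(\rho)-S(\sigma)|\le\tau\log N-\tau\log\tau-(1-\tau)\log(1-\tau)\le\tau\log N+2\sqrt\tau .
\end{equation}

We also use four textbook properties of the classical relative entropy $D(p'\|p)=\sum_xp'_x\log(p'_x/p_x)$, see~\cite{CT}. It does not increase when we pass to marginals. For two Markov chains with the same starting point, the relative entropy of the path distributions is the sum of the one-step relative entropies, averaged over the first chain. It obeys $D(p'\|p)\le\sum_xp_x(p'_x/p_x-1)^2$, because $\log z\le z-1$. Finally, the mutual information $I(X;Y)=H(X)+H(Y)-H(X,Y)$ is the average over $Y$ of the relative entropy of the conditional distribution of $X$ with respect to its unconditional one.

\section{Analytical results at extensive total spin}\label{sec:results}

\subsection{Removing one spin at a time}\label{sec:chain}

Each spin-$L$ multiplet of $k$ sites arises from coupling site $k$ to a multiplet of spin $L\pm\frac12$ of the first $k-1$ sites. Write $\Omega^k_{L,\mu}$ in the corresponding orthonormal basis and project site $k$ onto the state of magnetization $s=\pm\frac12$. This gives
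\begin{equation}\label{eq:branch}
 \bra s\Omega^k_{L,\mu}\ket s=\sum_\pm p_\pm\,\lambda_\pm(s)\,\Omega^{k-1}_{L\pm1/2,\,\mu-s},
\end{equation}
where
\begin{equation}\label{eq:rates}
 p_\pm=\frac{n^{k-1}_{L\pm1/2}}{n^k_L},\qquad
 \lambda_+(s)=\frac12-\frac{s\mu}{L+1},\qquad
 \lambda_-(s)=\frac12+\frac{s\mu}{L}.
\end{equation}
The $\lambda_\pm(s)$ are the squared CG coefficients for adding a single spin $\frac12$, and no others will appear. For $L=0$ we have $p_-=0$ and read $\mu/L$ as $0$. Sectors that do not exist have coefficient zero in~\eqref{eq:branch}. By permutation invariance each site has mean magnetization $\mu/k$, so the trace of~\eqref{eq:branch} is
\begin{equation}\label{eq:q}
 \sum_\pm p_\pm\lambda_\pm(s)=\frac12+\frac{2s\mu}{k},
\end{equation}
which does not depend on $L$.

Since $p_++p_-=1$ and $\sum_s\lambda_\pm(s)=1$, the coefficients define a Markov chain $(J_k,m_k)$ for $k=V,V-1,\dots,V_A$, started at $(J,0)$. From $(J_k,m_k)=(L,\mu)$, it chooses $J_{k-1}=L\pm\frac12$ with probability $p_\pm$. It then chooses $s_k$ with probability $\lambda_\pm(s_k)$ and sets $m_{k-1}=\mu-s_k$. We write $(J_A,m)$ for its endpoint at $k=V_A$. For a string $\s=(s_V,\dots,s_{k+1})$ with sum $-\mu$, iteration of~\eqref{eq:branch} yields
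\begin{equation}\label{eq:iterate}
 \bra\s\Omega\ket\s=\sum_L\Pr(\s,\,J_k=L)\,\Omega^k_{L,\mu}.
\end{equation}
We record three properties of this chain.

\textbf{Order of the outcomes.} The left side of~\eqref{eq:iterate} is unchanged when $\s$ is reordered. The states on the right have orthogonal supports, so each coefficient is unchanged as well. Thus $\Pr(\s,J_k=L)$ depends on $\s$ only through its sum. For every $\s$ of positive probability it follows that
\begin{equation}\label{eq:order}
 \Pr(J_k=L\mid\s)=\Pr(J_k=L\mid m_k=\mu).
\end{equation}

\textbf{Distribution of the magnetization.} The diagonal of $\Omega$ in the up/down basis is permutation invariant and supported on configurations of zero magnetization. Hence it is uniform on them. The trace of~\eqref{eq:iterate} then shows that
\begin{equation}\label{eq:lawm}
 \Pr(m_k=\mu)=h_{k,0}(\mu).
\end{equation}

\textbf{Distribution of the spin.} The $p_\pm$ do not involve $\mu$, so $(J_k)$ is a Markov chain on its own. Their product telescopes: every nonnegative path from $J_V=J$ to $J_k=L\le k/2$ has probability $n^k_L/d$. Counting these paths by reflection at $-\frac12$ and using~\eqref{eq:mult}, we find
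\begin{equation}\label{eq:lawJ}
 \Pr(J_k=L)=\frac{n^k_L}{d}\bigl[b_{V-k}(J-L)-b_{V-k}(J+L+1)\bigr]\le\frac1j\,h_{k,J}(L).
\end{equation}
The spin therefore inherits the hypergeometric tail bound,
\begin{equation}\label{eq:tail}
 \Pr\bigl(|J_k-kJ/V|\ge u\bigr)\le\frac2j\,\e^{-2u^2/V}.
\end{equation}

We can now derive the decomposition announced in the introduction. Summing~\eqref{eq:iterate} over $\s$ at $k=V_A$ gives
\begin{equation}\label{eq:OmegaA}
 \Omega_A=\sum_{L,\mu}\Pr(J_A=L,\,m=\mu)\,\Omega^{V_A}_{L,\mu}.
\end{equation}
This is a mixture of maximally mixed states on orthogonal subspaces, so $S(\Omega_A)=H(J_A,m)+\E\log n^{V_A}_{J_A}$. We substitute $H(J_A,m)=H(J_A)+H(m)-I(J_A;m)$ and evaluate $H(J_A)$ with~\eqref{eq:lawJ}. The multiplicity $n^{V_A}_{J_A}$ cancels, leaving the exact identity
\begin{equation}\label{eq:split}
 S(\Omega_A)=T+H(m)-I(J_A;m),\qquad T=\E\log\frac{d}{\tilde n_{J_A}},\qquad \tilde n_L=b_{V_B}(J-L)-b_{V_B}(J+L+1).
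\end{equation}

\subsection{Replacing the random state by its average}\label{sec:typical}

This step is a version of the argument of Popescu, Short and Winter~\cite{PSW}, which we include in full. The second moment of a Haar-random vector is $\langle(\ket\psi\!\bra\psi)^{\otimes2}\rangle=P^{\otimes2}(1+F)/[d(d+1)]$, where $F$ swaps the two factors. For any operator $X$ it implies
\begin{equation}
 \Bigl\langle\bigl|\bra\psi X\ket\psi-\Tr\Omega X\bigr|^2\Bigr\rangle\le\frac{\Tr(PX^\dagger PX)}{d^2}\le\frac{\Tr(\Omega X^\dagger X)}{d}.
\end{equation}
Put $\Delta=\rho_A-\Omega_A$ and let $\ket y$ be a fixed unit vector of subsystem $A$. We take $X=\ket y\!\bra x\otimes1_B$ and sum over an orthonormal basis $\ket x$ of $A$ to obtain $\langle\|\Delta\ket y\|^2\rangle\le1/d$.

Let $Q$ be a fixed projector on $A$ and $Q^\perp=1-Q$. The triangle inequality, applied to an orthonormal basis $\ket y$ of the range of $Q$, gives $\langle\|\Delta Q\|_1\rangle\le\rank Q/\sqrt d$. In the decomposition $\Delta=\Delta Q+Q\Delta Q^\perp+Q^\perp\Delta Q^\perp$, the second term has trace norm at most $\|\Delta Q\|_1$, and the third at most $\Tr Q^\perp(\rho_A+\Omega_A)$. Therefore
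\begin{equation}\label{eq:psw}
 \tfrac12\langle\|\Delta\|_1\rangle\le\frac{\rank Q}{\sqrt d}+\Tr Q^\perp\Omega_A .
\end{equation}

Because $f<\frac12$, there is an $\varepsilon>0$ such that $\varepsilon<j$ and $f\beta(j-\varepsilon)\le\frac12\beta(j)-\varepsilon$ on all of $K$. Let $Q$ project onto the subsystem spins $L\ge(j-\varepsilon)V_A/2$. Since $\beta$ decreases on $[0,1]$, equations~\eqref{eq:mult} and~\eqref{eq:types} give
\begin{equation}
 \rank Q\le(V+1)^2\,\e^{fV\beta(j-\varepsilon)},\qquad d\ge\frac{j}{V+1}\,\e^{V\beta(j)}.
\end{equation}
So the first term in~\eqref{eq:psw} is exponentially small. By~\eqref{eq:OmegaA} the second equals $\Pr(J_A<fJ-\varepsilon V_A/2)$, which is exponentially small by~\eqref{eq:tail}. Inequality~\eqref{eq:fannes} with $N=2^{V_A}$ and the concavity of the square root now yield
\begin{equation}\label{eq:typical}
 \bigl\langle|S_A-S(\Omega_A)|\bigr\rangle=O(\e^{-cV}).
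\end{equation}

\subsection{Bound on $I(J_A;m)$: Vanishing correction}\label{sec:I}

Let $D_\mu$ be the relative entropy of the distribution of $J_A$ given $m=\mu$ with respect to its unconditional distribution. Then $I(J_A;m)=\sum_\mu\Pr(m=\mu)D_\mu$, where $\mu$ runs over the values of positive probability.

Fix such a value with $|\mu|\le V^{2/3}$. By~\eqref{eq:order}, we may condition on any one string $\s=(s_V,\dots,s_{V_A+1})$ with sum $-\mu$ instead of on $m=\mu$. As $V_B-2|\mu|$ is even and nonnegative, we can choose
\begin{equation}\label{eq:string}
 \s=\bigl(\,\underbrace{\tfrac12,-\tfrac12,\dots,\tfrac12,-\tfrac12}_{V_B-2|\mu|},\ \underbrace{s,\dots,s}_{2|\mu|}\,\bigr),\qquad s=-\tfrac12\operatorname{sgn}\mu .
\end{equation}
Let $\mu_k$ be the value of $m_k$ along this string. We have $|\mu_k|\le\frac12$ except for at most $2|\mu|$ indices, at which $|\mu_k|\le|\mu|$. With sums over $k$ running over $V_A<k\le V$, this means
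\begin{equation}\label{eq:cost}
 \sum_k\mu_k^2\le\frac V4+2|\mu|^3 .
\end{equation}

The joint probability of $\s$ and a path $(J_k)$ is the product of the factors $p_\pm\lambda_\pm(s_k)$. By~\eqref{eq:q}, the two factors available at step $k$ add up to $q_k=\frac12+2s_k\mu_k/k$, whatever the value of $J_k$. Conditioned on $\s$, the path is therefore a Markov chain with transition probabilities $p_\pm\lambda_\pm(s_k)/q_k$. Without conditioning, the transition probabilities are $p_\pm$. For large $V$ we have $q_k\ge\frac14$, so the one-step relative entropy of the two chains is at most
\begin{equation}
 \sum_\pm p_\pm\frac{(\lambda_\pm(s_k)-q_k)^2}{q_k^2}\le16\sum_\pm p_\pm\bigl(\lambda_\pm(s_k)-\tfrac12\bigr)^2\le\frac{4\mu_k^2}{J_k^2}.
\end{equation}
The first inequality holds because $q_k$ is the mean of $\lambda_\pm(s_k)$ under $p_\pm$, and the second follows from~\eqref{eq:rates}.

The relative entropy $D_\mu$ of the endpoints is at most that of the whole paths. We distinguish whether $J_k\ge fJ/2$ or not, and use $|\mu_k|\le J_k$ in the second case. This gives
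\begin{equation}\label{eq:Dmu}
 D_\mu\le\frac{16}{(fJ)^2}\sum_k\mu_k^2+4\sum_k\Pr(J_k<fJ/2\mid\s).
\end{equation}

To bound the last sum, note that the distribution of $J_k$ in the conditioned chain involves only $s_V,\dots,s_{k+1}$. By~\eqref{eq:order}, the $k$th probability is thus at most $\Pr(J_k<fJ/2)/\Pr(m_k=\mu_k)$. The numerator is $O(\e^{-cV})$ by~\eqref{eq:tail}, since $kJ/V\ge fJ$. For the denominator, appending equal spins to a balanced configuration shows that every nonzero $b_l(x)$ with $l\le V$ obeys $b_l(x)\ge b_{l-2|x|}(0)\ge2^{l-2|x|}/(V+1)$. Hence~\eqref{eq:lawm} gives
\begin{equation}
 \Pr(m_k=\mu_k)\ge\frac{2^{-4|\mu_k|}}{(V+1)^2}\ge\e^{-O(V^{2/3})},
\end{equation}
and the last sum in~\eqref{eq:Dmu} is exponentially small. With~\eqref{eq:cost} we conclude that $D_\mu=O(V^{-1}+|\mu|^3V^{-2})$ for $|\mu|\le V^{2/3}$.

The remaining values of $\mu$ have total probability at most $2\e^{-2V^{1/3}}$. For them the trivial bound $D_\mu\le-\log\Pr(m=\mu)\le V\log2$ suffices. Since $\E|m|^3=O(V^{3/2})$, averaging over $\mu$ gives
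\begin{equation}\label{eq:I}
 0\le I(J_A;m)=O(V^{-1/2}).
\end{equation}

\subsection{Calculation of $H(m)$: Logarithm and constant order}\label{sec:H}

By~\eqref{eq:lawm}, we have $H(m)=\log b_V(0)-\E\log b_{V_A}(m)-\E\log b_{V_B}(-m)$. We apply~\eqref{eq:stirling} with $y=0$ to each term and insert $\E m^2=V_AV_B/[4(V-1)]$. The result is
\begin{equation}\label{eq:H}
 H(m)=\frac12\log\frac{\pi V_AV_B}{2V}+\frac{2V}{V_AV_B}\,\E m^2+O(V^{-1/2})
 =\frac12\log\frac{\pi\e f(1-f)V}{2}+O(V^{-1/2}).
\end{equation}

\subsection{Calculation of $T$: Volume law and constant order}\label{sec:T}

In view of~\eqref{eq:stirling}, we need the first two moments of $J_A-fJ$. We obtain them by comparison with $h=h_{V_A,J}$, which has mean $fJ$ and variance $\sigma^2=\frac14f(1-f)(1-j^2)V+O(1)$. By~\eqref{eq:lawJ}, the spin $J_A$ lies in the support of $h$, and there $\Pr(J_A=L)=w(L)h(L)$ with $0\le w\le1/j$. Explicitly, $w(L)=0$ for $L<0$, and otherwise
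\begin{equation}
 w(L)=\frac{r_{V_A}(L)}{r_V(J)}\,(1-\theta_L),\qquad \theta_L=\frac{b_{V_B}(J+L+1)}{b_{V_B}(J-L)} .
\end{equation}

Write $t=L-fJ$ and suppose first that $|t|\le fJ/2$. Then $2L\ge fJ$ and $J-L\ge J/4$. Unless it vanishes, $\theta_L$ is a product of $2L+1$ ratios $b_{V_B}(x+1)/b_{V_B}(x)\le1-2x/V_B$ with $x\ge J/4$. Hence
\begin{equation}\label{eq:theta}
 \theta_L\le(1-j/4)^{fJ}=O(\e^{-cV}).
\end{equation}
Moreover, $r_k(L)=g(2L/k)+O(1/k)$ with $g(y)=2y/(1+y)$, whose logarithmic derivative is $1/[y(1+y)]$. Expanding at $2L/V_A=j+2t/V_A$, we get
\begin{equation}\label{eq:w}
 w(L)=1+\frac{2t}{j(1+j)V_A}+O\Bigl(\frac1V+\frac{t^2}{V^2}\Bigr).
\end{equation}
For $|t|>fJ/2$ this estimate is trivial, because $w$ and $t/V$ are bounded while $t^2/V^2$ is bounded below. It therefore holds on the whole support of $h$. Multiplying it by $t\,h(L)$ or $t^2h(L)$ and summing over $L$, we find for $t=J_A-fJ$ that
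\begin{equation}\label{eq:moments}
 \E t=\frac{2\sigma^2}{j(1+j)V_A}+O(V^{-1/2})=\frac{(1-f)(1-j)}{2j}+O(V^{-1/2}),\qquad \E t^2=\sigma^2+O(V^{1/2}).
\end{equation}
Also $\E|t|^3=O(V^{3/2})$, since $w\le1/j$.

We now return to~\eqref{eq:split}, where $d=r_V(J)b_V(J)$ and $\tilde n_{J_A}=(1-\theta_{J_A})\,b_{V_B}(jV_B/2-t)$. As $\tilde n_{J_A}$ is a positive integer, $1-\theta_{J_A}\ge2^{-V}$ holds with probability one. Together with~\eqref{eq:tail} and~\eqref{eq:theta}, this shows that $\E\log(1-\theta_{J_A})$ is exponentially small. Applying~\eqref{eq:stirling} with $y=j$ to the two binomial coefficients and inserting~\eqref{eq:moments}, we arrive at
\begin{align}
 T&=\log\frac{2j}{1+j}+V_A\beta(j)+\frac12\log\frac{V_B}{V}+\E t\,\log\frac{1-j}{1+j}+\frac{2\,\E t^2}{V_B(1-j^2)}+O(V^{-1/2})\nonumber\\
 &=Vf\beta(j)+\frac{f+\log(1-f)}{2}+\frac{(1-f)(1-j)}{2j}\log\frac{1-j}{1+j}+\log\frac{2j}{1+j}+O(V^{-1/2}).\label{eq:T}
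\end{align}

\section{Final result and comparison with previous work}\label{sec:final}

Equations~\eqref{eq:I}, \eqref{eq:H} and~\eqref{eq:T} evaluate the three terms of~\eqref{eq:split}, and~\eqref{eq:typical} transfers their sum to $\langle S_A\rangle$. This proves the main result of~\cite{CHK}, with an explicit rate in place of the remainder $o(1)$.

\begin{theorem}
Let $V$ be even, and let $\ket\psi$ be a Haar-random state of $V$ spins $\frac12$ with integer total spin $J=jV/2$ and $J_z=0$. Let $A$ consist of $fV$ sites. As $V\to\infty$, uniformly for $(f,j)$ in compact subsets of $(0,\frac12)\times(0,1)$,
\begin{equation}\label{eq:final}
\begin{split}
 \langle S_A\rangle={}&Vf\beta(j)+\frac12\log V+\frac{f+\log(1-f)}{2}+\frac{(1-f)(1-j)}{2j}\log\frac{1-j}{1+j}\\
 &+\log\frac{2j}{1+j}+\frac12\log\frac{\pi\e f(1-f)}{2}+O(V^{-1/2}),
\end{split}
\end{equation}
where $\beta$ is defined in~\eqref{eq:beta}.
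\end{theorem}

Since $S_A=S_B$ for a pure state, the formula for $\frac12<f<1$ follows by replacing $f$ with $1-f$. By~\eqref{eq:typical} and Markov's inequality, the same expansion also holds for $S_A$ itself outside a set of states of exponentially small measure. We now relate each part of the proof to the literature.

\textbf{The averaged state.} The expression reached in~\cite{CHK} after the planar approximation and the selection of dominant trees is exactly $S(\Omega_A)$. Subsection~\ref{sec:typical} replaces that analysis with a known method. Closeness of $\rho_A$ to $\Omega_A$ is canonical typicality~\cite{PSW,GLTZ}, and the restriction to a typical subspace also comes from~\cite{PSW}. Nakata and Murao~\cite{NM} combined such a bound with the Fannes--Audenaert inequality to study entanglement in symmetry sectors.

\textbf{The Markov chain.} Popkov and Salerno~\cite{PS} studied the reduced states of $\Omega^V_{J,J_z}$ for the Heisenberg model on the complete graph. They give the block form~\eqref{eq:OmegaA}, express the eigenvalues as alternating sums, and discuss a volume law with a logarithmic correction. Coupling one spin at a time is standard; it underlies Biane's quantum random walks~\cite{Biane} and the Schur transform of Bacon, Chuang and Harrow~\cite{BCH}.

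\textbf{The term $T$.} Expansion~\eqref{eq:T} agrees with the average $G$-local entropy for $f<\frac12$, obtained by Laplace's method in~\cite{BDK,BDM}. The shift of the mean in~\eqref{eq:moments} also appears in~\cite{BDM}. Comparison with a hypergeometric distribution lets us control the errors without turning sums into integrals. Huang and Harrow~\cite{HH} use hypergeometric tails and a Taylor expansion in a similar way for $\mathrm U(1)$ sectors.

\textbf{The term $H(m)$.} Expansion~\eqref{eq:H} is the term called $S_{\rm CG}$ in~\cite{CHK}, where its independence of $j$ emerges at the end of the calculation with Hermite functions. Equation~\eqref{eq:lawm} explains this independence: the distribution of $m$ is the same for every $J$, already at finite $V$. Thus $H(m)$ equals its value at $J=V/2$, which is the known entanglement entropy of a Dicke state~\cite{PS}.

\textbf{The term $I(J_A;m)$.} The reduction to this mutual information, and its bound through the string~\eqref{eq:string}, are the steps that we have not seen elsewhere. They take the place of the CG asymptotics and Mehler's formula. The choice of string is essential. Along a typical string $\mu_k^2$ is of order $V$ for most $k$, and~\eqref{eq:Dmu} would give only $O(1)$.

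\section{Discussion and Outlook}\label{sec:discussion}

For spin-$\frac12$ systems with $J_z=0$, $0<j<1$ and $0<f<\frac12$, the average entanglement entropy follows from the second moment of a Haar-random vector, the rule for adding one spin, and standard entropy and binomial estimates. The individual eigenvalues of $\Omega_A$ are never evaluated. It is enough to know the separate distributions of $J_A$ and $m$ and to show that their mutual information vanishes.

The proof also shows where the hypotheses matter. At $f=\frac12$ the ratio $\rank Q/\sqrt d$ in~\eqref{eq:psw} is no longer small, so the conjecture of~\cite{CHK} for equal halves is not addressed here. At extensive magnetization, subsections~\ref{sec:chain} and~\ref{sec:typical} carry over with the chain started at $(J,J_z)$. However, no ordering then keeps $\mu_k$ small, and the mutual information would need a separate analysis. It would be interesting to know whether a similar reordering works for $\mathrm{SU}(N)$, where a periodic sequence of the $N$ local states could replace the alternating string.

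\end{document}
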